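# Balanced Fictitious Play: Logarithmic Regret Without Regularization in General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how quickly players can learn if they only ever best respond. Lazarsfeld, Piliouras, Sim and Skoulakis showed that Optimistic Fictitious Play keeps the *sum* of the players' regrets bounded in 2×2 zero-sum games with a unique interior equilibrium. We introduce *Balanced Fictitious Play*, in which each player revises at the rings of a rate-one Poisson clock and best responds exactly to a randomly weighted sample of the past. We prove that *every* player has regret $O(d\log(dT))$ in *every* general-sum game, where $d$ is the total dimension of the action sets. The number of players and their compact action sets are arbitrary. Payoffs are linear in a player's own action and may change over time. A revision costs at most three best responses.

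In zero-sum matrix games with a unique or an interior equilibrium, each player's expected regret is *constant*. For finite games, a logarithmic bound also holds in ordinary discrete rounds, given a shared random seed. The proof shows that an explicit Gibbs density, which does not depend on the payoffs, dominates the law of the dynamics at all times.

## 1 Introduction

In Fictitious Play (FP), each player best responds to the accumulated past play of the others (Brown, 1951). The rule needs nothing beyond a best-response routine, which is often the only tool available in large games. Its weakness is speed. FP converges in zero-sum games (Robinson, 1951), but its regret can grow like $T^{1-1/k}$ for arbitrarily large $k$, even when no ties occur after the first round (Wang, 2025; Abernethy et al., 2026). In general-sum games its regret can be linear.

Regularized algorithms do much better. With optimism they achieve constant total regret in zero-sum games (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). In finite general-sum games they achieve polylogarithmic individual regret (Daskalakis et al., 2021), recently improved to constant (Liu et al., 2026; Abbadi et al., 2026). These analyses depend on the stability of regularized iterates. A best response has no such stability.

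Lazarsfeld et al. (2025) asked whether fast learning really requires regularization. They showed that Optimistic Fictitious Play (OFP) has constant total regret in 2×2 zero-sum games with a unique interior equilibrium. Their guarantee does not pass to individual players: we exhibit such a game in which one OFP player has *linear* regret. The broader question therefore remains:

*Can a variant of Fictitious Play give every player nearly constant regret, in any dimension and in any general-sum game?*

### 1.1 Our Contributions

We answer this question positively. Our main model is asynchronous: each player may change action only when a private rate-one Poisson clock rings. At a ring, a player using Balanced Fictitious Play (BFP) tosses a coin to decide whether to add the current payoff vector to its history, with an exponential weight. It then best responds to that history. The new ingredient is the bias of the coin.

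**Informal Theorem** (See Theorem 3.1). *Under BFP, every player has regret $O(d\log(dT))$ in every general-sum game of total dimension $d$, both in expectation and, with high probability, at all times simultaneously.*

The hidden constant is absolute. The bound involves no curvature, facial distance or payoff gap, and it survives arbitrary oblivious changes of the game over time. To our knowledge, no variant of FP was previously known to achieve $o(\sqrt T)$ individual regret in general-sum games.

For a guarantee that holds at all times, the order $\log T$ is optimal among all rules in this model. With a fair coin, the same algorithm reaches regret $\Omega(\sqrt T)$ on Matching Pennies (Proposition 3.5).

**Informal Theorem** (See Theorem 3.2). *In every zero-sum matrix game with a unique or an interior equilibrium, each BFP player has $O(1)$ expected regret.*

We also implement BFP in the usual model of simultaneous, equally weighted rounds (Theorem 3.3). Table 1 places these results in context.

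| Algorithm | Regularized | Games | Regret |
|---|---|---|---|
| Liu et al.; Abbadi et al. (2026) | yes | finite, general-sum | individual $O(1)$ |
| Chakrabarti et al. (2024) | yes | polytopes, general-sum | individual $O(T^{1/4})$ |
| OFP (Lazarsfeld et al., 2025) | no | 2×2 zero-sum, unique interior equilibrium | total $O(1)$ |
| **BFP** | no | compact sets, general-sum | **individual $O(\log T)$** |
| **BFP** | no | finite zero-sum, unique or interior equilibrium | **individual $O(1)$, in expectation** |

*Table 1: Dependence on the horizon. The first three rows use discrete rounds and the last two use Poisson clocks. For finite games the fourth row also holds in discrete rounds.*

### 1.2 Other Related Work

**Fast learning in games.** Soleymani and Piliouras (2026) and Ha and Luo (2026) obtain regret $O(\sqrt N\log n)$ for $N$ players with $n$ actions each. Tao and Zheng (2026) and Zhang (2026) obtain constant regret under alternation. These methods update mixed strategies smoothly. Closest to our oracle setting, Chakrabarti et al. (2024) approximate a regularized optimistic step over a polytope using $O(\log t)$ best responses in round $t$. Controlling the positive part of regret, as we do, is an idea of Farina et al. (2022).

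**Fictitious Play.** Continuous-time FP has no regret, but it requires instantaneous reactions (see Viossat and Zapechelnyuk, 2013). Swenson et al. (2017) study the convergence of FP under Poisson clocks. Li and Tewari (2018) prove that best responding to a Bernoulli sample of the past is Hannan consistent. Our coin resembles the "win or learn fast" principle of Bowling and Veloso (2002).

**Invariant measures.** Volume arguments have been used to prove recurrence and chaos in games (Mertikopoulos et al., 2018; Cheung and Piliouras, 2019). BFP is a piecewise deterministic Markov process (Davis, 1984). Choosing jump rates to preserve a prescribed density is the principle behind the bouncy particle and zig-zag samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Our calculation with exponential jumps is a form of the level-crossing identity from queueing theory (Brill and Posner, 1977). We use these ideas to preserve a density that controls regret.

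## 2 Preliminaries

### 2.1 Online Learning in General-Sum Games

Player $i\in[N]$ has a compact action set $X_i\subset\mathbb R^{d_i}$, with $d_i\ge1$. Its payoff at time $t$ is $\langle x_i,u_i^t(x_{-i})\rangle$ plus a term that does not depend on $x_i$. The map $(t,x_{-i})\mapsto u_i^t(x_{-i})$ is Borel and is chosen before play begins. The game is *static* if this map does not depend on $t$.

After translating $X_i$ and restricting to its span, we may assume that $0\in X_i$ and that $X_i$ spans $\mathbb R^{d_i}$. Define

$$\Psi_i(v)=\max_{x\in X_i}\langle x,v\rangle,\qquad \|v\|_i=\Psi_i(v)+\Psi_i(-v).$$

Then $\Psi_i$ is subadditive, $\|\cdot\|_i$ is a norm, $0\le\Psi_i(v)\le\|v\|_i$, and $|\langle x,v\rangle|\le\|v\|_i$ for $x\in X_i$. Let $\mathrm{BR}_i(v)$ be any Borel choice of maximizer in the definition of $\Psi_i(v)$.

We normalize payoffs so that a unilateral deviation changes the deviator's payoff by at most one:

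$$\|u_i^t(x_{-i})\|_i\le1.$$

A normal-form game with payoffs in $[0,1]$ and $n_i$ actions for player $i$ corresponds to $X_i=\{0,e_1,\dots,e_{n_i-1}\}$. In extensive-form and congestion games, $d_i$ is at most the number of sequences or resources. Throughout,

$$d=\sum_i d_i,\qquad D=2d+N\le3d.$$

**Timing.** The players have independent rate-one Poisson clocks. Each observes its own payoff vector $u_i^t:=u_i^t(x_{-i}^t)$ and may change its action $x_i^t$ only when its clock rings. For a static game, this is a form of alternating play in which a uniformly random player moves after each round and the rounds have independent exponential weights.

**Regret and equilibrium.** Define

$$\mathrm{Reg}_i(T)=\max_{x\in X_i}\int_0^T\langle x-x_i^t,u_i^t\rangle\,dt,\qquad R(T)=\sum_i\max\{\mathrm{Reg}_i(T),0\}.$$

A bound on $R(T)$ bounds every player's regret. In a static game, the empirical distribution of play on $[0,T]$ is an $R(T)/T$-approximate coarse correlated equilibrium.

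A *zero-sum game* is a static two-player game with payoffs $U$ and $-U$, where $U$ is affine in each argument. For $x\in\operatorname{conv}X_1\times\operatorname{conv}X_2$, the duality gap is

$$\mathrm{DG}(x)=\max_{x_1'}U(x_1',x_2)-\min_{x_2'}U(x_1,x_2').$$

The time average $\bar x^T$ of play satisfies

$$\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T)=T\cdot\mathrm{DG}(\bar x^T)\ge0.\tag{1}$$

### 2.2 Balanced Fictitious Play

We describe one player and drop its index. Its state is $s=(y,\rho,w)$. The vector $y$ accumulates all payoff vectors, the number $\rho$ accumulates realized payoffs, and $w$ is the weighted history to which the player responds.

**Definition 2.1 (BFP).** Independently of the other players, draw the initial state uniformly from

$$K_i=\{(y,\rho,w):\|y\|\le1,\ |\rho|\le1,\ \|w-y\|\le1\}.$$

At all times play $x=\mathrm{BR}(w)$. Between rings,

$$\dot y=u,\qquad \dot\rho=\langle x,u\rangle,\qquad \dot w=0.\tag{2}$$

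When the clock rings, compute

$$x^+=\mathrm{BR}(y-w),\qquad 
x^-=\begin{cases}x&\text{if }\Psi(w)-\rho\ge\Psi(w-y),\\ \mathrm{BR}(w-y)&\text{otherwise,}\end{cases}\qquad 
\kappa=\langle x^+-x^-,u\rangle.$$

With probability $(1+\kappa)/2$, perform the *update*

$$w\leftarrow w+\sigma u,$$

where $\sigma$ is an independent exponential random variable of mean $2$.

The normalization gives $|\kappa|\le1$, so the probability is valid. A ring needs at most three new best responses. The player does not need to know the horizon, the number of opponents, or their payoffs.

**Relation to optimism.** Apart from a prior of norm at most $2$, the vector $w$ is a positive combination of observed payoff vectors. Writing $m=w-y$, the action is $\mathrm{BR}(y+m)$. Standard FP takes $m=0$, and OFP takes $m$ to be the latest payoff vector. In BFP, the forecast $m$ has mean velocity $\kappa u$. When $x^-=x$, the player overweights the present exactly when $x^+$, the best response to the neglected part of the history, is beating its current action.

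## 3 Regret Bounds for Balanced Fictitious Play

Our main result holds for every game described in Section 2.1.

**Theorem 3.1.** *Suppose all players use BFP. For every $T\ge0$,*

$$\mathbb E\,R(T)\le4D\log(1+T+4D)+8N.$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T\ge0$,*

$$R(T)\le4D\log(1+T+4D)+9N+4\log\frac{(T+2)^2}{\delta}.$$

Thus, in a static game, an expected $O(Nd\,\varepsilon^{-1}\log(d/\varepsilon))$ best responses produce a coarse correlated equilibrium with expected error $\varepsilon\le1/2$.

In zero-sum games the horizon can often be removed altogether.

**Theorem 3.2.** *Consider a zero-sum game in which either (i) the action sets are finite and the equilibrium is unique, or (ii) some equilibrium lies in the interior of $\operatorname{conv}X_1\times\operatorname{conv}X_2$. There is a constant $H\ge1$, depending only on the game, such that under BFP*

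$$\sup_{T\ge0}\mathbb E\,R(T)\le4D\log\big(8H(D+1)\big)+16.$$

The next theorem returns to ordinary repeated play. It is proved in Appendix A.

**Theorem 3.3.** *Consider a static finite game with $P$ pure profiles. Suppose the players share a random seed and observe each round's profile. They can implement BFP in simultaneous rounds so that, with probability at least $1-\delta$, for all players $i$ and all $T\ge1$,*

$$\max_{x\in X_i}\sum_{k=1}^T\langle x-x_i^k,u_i^k\rangle=O\big((Nd+P)\log(PT/\delta)\big).$$

For an $n\times n$ general-sum game this is $O(n^2\log(nT/\delta))$.

Because Theorem 3.1 allows arbitrary compact sets, it also applies to the game formulation of Frank–Wolfe due to Abernethy and Wang (2017), with no smoothness assumption. Appendix B proves the following.

**Corollary 3.4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz. Let $X$ be compact and convex, lying between the Euclidean balls of radii $r$ and $1$ about the origin. For $\varepsilon\le1/2$, BFP finds $\bar x\in X$ with $\mathbb Ef(\bar x)\le\min_Xf+\varepsilon$ using an expected $O(n\varepsilon^{-1}\log(n/(r\varepsilon)))$ first-order queries and linear optimizations over $X$. It stores only a constant number of vectors.*

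For comparison, dimension-free projection-free methods use order $\varepsilon^{-2}$ calls (Thekumparampil et al., 2020). Cutting-plane methods use fewer calls but store order $n^2$ numbers.

Finally, Appendix C proves three lower bounds.

**Proposition 3.5.**

1. *There is a 2×2 zero-sum game with a unique interior equilibrium, and an initialization, for which OFP meets no ties and one player has regret $T/2+O(1)$.*
2. *On Matching Pennies with pure actions and rate-one Poisson clocks, any pair of rules satisfies $\limsup_{T\to\infty}R(T)/\log T\ge1/4$ almost surely.*
3. *Replace $\kappa$ by $0$ in BFP. On Matching Pennies, $\max_{t\le T}R(t)\ge\sqrt T/2$ with probability bounded away from zero as $T\to\infty$.*

### 3.1 Intuition and Overview of Proof Techniques

**Energy and regret.** Like Lazarsfeld et al. (2025), we study an energy built from support functions in the dual space. Ours also records realized payoffs and the forecast:

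$$\mathcal E_i(y,\rho,w)=\Psi_i(y-w)+\max\{\Psi_i(w)-\rho,\ \Psi_i(w-y)\}.$$

For a joint state $s=(s_1,\dots,s_N)\in\mathbb R^D$, put $\mathcal E(s)=\sum_i\mathcal E_i(s_i)$. Let $K=\prod_iK_i$, a symmetric convex body.

**Proposition 3.6.** *Every state satisfies $\mathcal E_i\ge\max\{\Psi_i(y_i)-\rho_i,\ \|w_i-y_i\|_i\}$, and $\mathcal E_i\le3$ on $K_i$. Moreover, $\mathrm{Reg}_i(T)\le\mathcal E_i(s_i^T)+2$, so $R(T)\le\mathcal E(s^T)+2N$.*

*Proof.* Drop the index. The energy equals

$$\max\{\Psi(y-w)+\Psi(w)-\rho,\ \|w-y\|\}.$$

By subadditivity, the first entry lies between $\Psi(y)-\rho$ and $\|w-y\|+\Psi(y)-\rho$. This gives the first two claims. Finally,

$$\mathrm{Reg}(T)=\Psi(y^T-y^0)-(\rho^T-\rho^0)\le\Psi(y^T)-\rho^T+2.\qquad\square$$

**Balancing waiting against updating.** While a player waits, its energy changes at rate $\kappa$. Moving $w$ in the direction $u$ changes the energy at rate $-\kappa$. The biased coin and the exponential weight make these effects cancel exactly for the density $e^{-\mathcal E_i/2}$. The cancellation holds for every $u$. Since $u_i$ depends only on the *other* players' states, the product of these densities is preserved in every game. This gives our main technical result.

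**Theorem 3.7.** *For every $t\ge0$, the state $s^t$ has a Lebesgue density satisfying*

$$f^t(s)\le\frac{e^{3N/2}}{\operatorname{vol}(K)}\,e^{-\mathcal E(s)/2}.$$

**From density to regret.** Energy need not decrease along a trajectory, and play need not converge. However, the states of energy at most $r$ that are reachable by time $T$ occupy volume polynomial in $T$ and $r$. The density decays exponentially in the energy, so energy much larger than $D\log T$ is unlikely. In the games of Theorem 3.2, this volume does not grow with $T$.

## 4 Bounded Energy Under Balanced Fictitious Play

### 4.1 An Invariant Density

For a joint state $s$, write $u_i^t(s)$ and $\kappa_i^t(s)$ for the corresponding payoff vector and bias. Player $i$ updates at rate

$$\lambda_i^t(s)=\frac{1+\kappa_i^t(s)}2.$$

Let $\lambda^t=\sum_i\lambda_i^t$ and $\pi=e^{-\mathcal E/2}$. Note that $0<\pi\le1$.

The process is built from two kinds of motion.

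- A *free path* is a solution of (2) for all players, with no updates. Between two given times, free motion translates $(y,\rho)$ by a vector depending only on $w$.
- The *shift* $L_{i,\sigma}^t$ replaces $w_i$ by $w_i+\sigma u_i^t(s)$ and leaves the other coordinates unchanged. The vector $u_i^t(s)$ depends only on $w_{-i}$, so the inverse of this map is $L_{i,-\sigma}^t$.

By Fubini's theorem, both motions are bijections that preserve Lebesgue measure.

**Lemma 4.1.** *Fix a player $i$.*

1. *Along any free path $z^t$, the function $t\mapsto\mathcal E_i(z^t)$ is Lipschitz, with derivative $\kappa_i^t(z^t)$ almost everywhere.*
2. *For any $s$ and $t$, the function $\sigma\mapsto\mathcal E_i(L_{i,\sigma}^ts)$ is Lipschitz, with derivative $-\kappa_i^t(L_{i,\sigma}^ts)$ almost everywhere.*

*Proof.* Let $v(\cdot)$ be a Lipschitz curve. Then $\Psi(v(\cdot))$ is Lipschitz. Fix a point $a$ at which both are differentiable, and let $x$ be any maximizer for $v(a)$. The function $b\mapsto\Psi(v(b))-\langle x,v(b)\rangle$ is nonnegative and vanishes at $a$. Hence $(\Psi\circ v)'(a)=\langle x,v'(a)\rangle$. The same argument shows that the derivative of a maximum of two Lipschitz functions is almost everywhere that of any function attaining the maximum.

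The three components of the energy therefore have the following derivatives almost everywhere. In the last column we use that $u$ is constant along the shift.

| Component | Along a free path | Along the shift |
|---|---|---|
| $\Psi(y-w)$ | $\langle x^+,u\rangle$ | $-\langle x^+,u\rangle$ |
| $\Psi(w)-\rho$ | $-\langle x,u\rangle$ | $\langle x,u\rangle$ |
| $\Psi(w-y)$ | $-\langle\mathrm{BR}(w-y),u\rangle$ | $\langle\mathrm{BR}(w-y),u\rangle$ |

The definition of $x^-$ selects whichever of the last two components is larger. Adding its derivative to that of the first gives $\kappa$ and $-\kappa$, respectively. $\square$

Suppose the state has density $f$ at time $t$. Since shifts preserve measure, updates bring mass to the state $s$ at rate

$$(J^tf)(s)=\sum_{i=1}^N\int_0^\infty\frac12e^{-\sigma/2}\,(\lambda_i^tf)(L_{i,-\sigma}^ts)\,d\sigma.$$

The operator $J^t$ is linear and preserves pointwise inequalities.

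**Lemma 4.2.** *For all $t$ and $s$, we have $(J^t\pi)(s)=\frac N2\pi(s)$.*

*Proof.* Fix $i$ and set $g(\sigma)=\pi(L_{i,\sigma}^ts)$. This function is bounded and Lipschitz. The shift changes only player $i$'s energy, so Lemma 4.1(2) gives, almost everywhere,

$$g'(\sigma)=\tfrac12\kappa_i^t(L_{i,\sigma}^ts)\,g(\sigma),\qquad\text{and hence}\qquad(\lambda_i^t\pi)(L_{i,\sigma}^ts)=\tfrac12g(\sigma)+g'(\sigma).$$

The $i$th term of $(J^t\pi)(s)$ is thus

$$\frac12\int_0^\infty e^{-\sigma/2}\Big(\tfrac12g(-\sigma)+g'(-\sigma)\Big)d\sigma
=\frac12\Big[-e^{-\sigma/2}g(-\sigma)\Big]_0^\infty=\frac{\pi(s)}2.\qquad\square$$

**Proof of Theorem 3.7.** Put $C=e^{3N/2}/\operatorname{vol}(K)$. By Proposition 3.6, the initial density satisfies $f^0\le C\pi$.

Fix $t$ and $s$, and let $(z^q)_{0\le q\le t}$ be the free path with $z^t=s$. The probability of following this path from time $q$ to time $t$ without an update is

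$$S_q=\exp\Big(-\int_q^t\lambda^p(z^p)\,dp\Big).$$

By Lemma 4.1(1), for almost every $q$,

$$\frac{d}{dq}\big[\pi(z^q)S_q\big]=\Big(\lambda^q(z^q)-\frac12\sum_i\kappa_i^q(z^q)\Big)\pi(z^q)S_q=\frac N2\pi(z^q)S_q.$$

Integrating and applying Lemma 4.2 yields

$$\pi(s)=\pi(z^0)S_0+\int_0^t(J^q\pi)(z^q)\,S_q\,dq.\tag{3}$$

Now restrict the law of $s^t$ to the event that at most $k$ updates have occurred. On this event, either there was no update, or the last one occurred at some time $q$ and was preceded by at most $k-1$ others. Free motion preserves measure. Therefore the restricted law has a density $f_k^t$, given recursively by $f_{-1}^t=0$ and

$$f_k^t(s)=f^0(z^0)S_0+\int_0^t(J^qf_{k-1}^q)(z^q)\,S_q\,dq.\tag{4}$$

If $f_{k-1}^q\le C\pi$ for all $q$, comparing (4) with (3) gives $f_k^t\le C\pi$ for all $t$. By induction this holds for every $k$. The clocks ring finitely often on $[0,t]$ almost surely, so $f_k^t$ increases to a density of $s^t$. $\square$

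**Remark 4.3 (Ties and initialization).** The proof allows any Borel tiebreaking rule. It also allows any initial law on $K$ with density at most $M/\operatorname{vol}(K)$. This multiplies the density bound by $M$ and adds $4\log M$ to the bounds in Theorems 3.1 and 3.2. For example, $y_i^0$ and $w_i^0-y_i^0$ may be drawn from a small Euclidean ball.

### 4.2 From Volume to Regret

**Lemma 4.4.** *Fix $T$. Suppose there are a deterministic point $c\in\mathbb R^D$ and constants $a,b>0$ such that, almost surely,*

$$s^T\in c+\big(a+b\,\mathcal E(s^T)\big)K.$$

*Then $\mathbb E\,e^{\mathcal E(s^T)/4}\le e^{3N/2}(a+4bD)^D$.*

*Proof.* Write $\mathcal E=\mathcal E(s^T)$. On the event $\mathcal E\le r$, the state lies in $c+(a+br)K$. Theorem 3.7 gives

$$\mathbb E\big[e^{\mathcal E/2}\mathbf 1\{\mathcal E\le r\}\big]\le e^{3N/2}(a+br)^D.$$

Integrate this inequality against $\frac14e^{-r/4}dr$ over $r\ge0$. The left side becomes $\mathbb Ee^{\mathcal E/4}$. The right side becomes $e^{3N/2}\,\mathbb E(a+4b\xi)^D$, where $\xi$ is exponential with mean one. Since $(\mathbb E\xi^D)^{1/D}=(D!)^{1/D}\le D$, Minkowski's inequality completes the proof. $\square$

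**Proof of Theorem 3.1.** By (2), we have $\|y_i^T\|_i\le1+T$ and $|\rho_i^T|\le1+T$. By Proposition 3.6, we have $\|w_i^T-y_i^T\|_i\le\mathcal E(s^T)$. Lemma 4.4 applies with $c=0$, $a=1+T$ and $b=1$, giving

$$\mathbb E\,e^{R(T)/4}\le e^{N/2}\,\mathbb E\,e^{\mathcal E(s^T)/4}\le e^{2N}(1+T+4D)^D.$$

Jensen's inequality gives the bound in expectation. For each integer $k\ge0$, Markov's inequality shows that

$$R(k)\le4D\log(1+k+4D)+8N+4\log\frac{(k+1)(k+2)}\delta$$

except with probability $\delta/((k+1)(k+2))$. These probabilities sum to $\delta$. Each regret is 1-Lipschitz in time, so $R(T)\le R(\lfloor T\rfloor)+N$. This proves the second bound. $\square$

**Proof of Theorem 3.2.** Let $x^*$ be the equilibrium in the hypothesis. Extend the payoff vectors affinely to mixed profiles, and put $u_i^*=u_i(x^*_{-i})$. We first show that some $H\ge1$ satisfies

$$\|u_i(x_{-i})-u_i^*\|_i\le H\cdot\mathrm{DG}(x)\qquad\text{for all mixed profiles }x\text{ and }i=1,2.\tag{5}$$

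In case (i), DG is a nonnegative piecewise affine function on a polytope and vanishes only at $x^*$. Hoffman's (1952) error bound for linear inequalities gives $\mathrm{DG}(x)\ge\gamma\|x-x^*\|_2$ for some $\gamma>0$. This implies (5), since $u_i$ is affine.

In case (ii), interiority forces $u_i^*=0$. Hence $U(x_1^*,x_2)=U(x_1,x_2^*)=U(x^*)$ for all $x$, and

$$\mathrm{DG}(x)=\sum_{i=1}^2\Big(\Psi_i(u_i(x_{-i}))-\langle x_i^*,u_i(x_{-i})\rangle\Big).$$

Interiority also gives $\Psi_i(v)-\langle x_i^*,v\rangle\ge\gamma\|v\|_i$ for some $\gamma>0$ and all $v$. This again implies (5).

Now fix $T$. Write $\mathcal E=\mathcal E(s^T)$ and $Y_i=y_i^T-y_i^0=Tu_i(\bar x_{-i}^T)$. By (1), (5) and Proposition 3.6,

$$\|Y_i-Tu_i^*\|_i\le H(\mathcal E+4),\qquad|\mathrm{Reg}_i(T)|\le\mathcal E+2.$$

The lower bound on each regret uses that the two regrets have a nonnegative sum. We have $\rho_i^T=\rho_i^0+\Psi_i(Y_i)-\mathrm{Reg}_i(T)$, and $\Psi_i$ is 1-Lipschitz. It follows that each of

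$$\|y_i^T-Tu_i^*\|_i,\qquad|\rho_i^T-T\Psi_i(u_i^*)|,\qquad\|w_i^T-y_i^T\|_i$$

is at most $2H(\mathcal E+4)$. Apply Lemma 4.4 with $c_i=(Tu_i^*,\,T\Psi_i(u_i^*),\,Tu_i^*)$, $a=8H$ and $b=2H$. We obtain

$$\mathbb E\,e^{R(T)/4}\le e^4\big(8H(D+1)\big)^D,$$

and Jensen's inequality finishes the proof. $\square$

## 5 Discussion and Conclusion

Exact best responses to a suitably sampled history give logarithmic individual regret in general-sum games. The argument uses neither stability of the actions nor a description of the trajectories. It needs only one density that every game preserves.

**Limitations.** BFP is randomized, and its guarantees concern self-play, not adaptive adversaries. In normal-form games with mixed-strategy feedback, regularized methods have better dependence on the horizon and on the number of actions. Our discrete-round implementation needs a shared seed, and its bound depends on the number of pure profiles. Our results do not decide whether OFP itself has constant total regret in larger zero-sum games.

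**Open questions.** Proposition 3.5(2) rules out a constant bound that holds at all times, but it leaves room for constant *expected* regret in every static game. We do not know whether BFP achieves this. It would also be useful to replace $P$ in Theorem 3.3 by a polynomial in $d$.

## A Discrete Rounds: Proof of Theorem 3.3

We cut the continuous process into rounds so that the number of rounds spent at each profile tracks the time spent there.

**Implementation.** From the shared seed, the players simulate their $N$ clocks and an independent auxiliary clock of rate $3N$. They keep a *balance* $b(a)$ for each pure profile $a$, initially zero.

A round in which $a$ is played covers the simulated time until the next ring of a player's clock. If $b(a)>0$ at the start of the round, an earlier ring of the auxiliary clock also ends it. Let $\ell$ be the simulated length of the round. After observing $a$ and their own payoff vectors, the players do three things:

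1. They advance (2) by time $\ell$.
2. They add $2N\ell-1$ to $b(a)$.
3. The player whose clock rang, if any, revises as in Definition 2.1.

The auxiliary clock changes no player's state, so the simulated process is exactly BFP.

**Lemma A.1.** *Let $B_T=4\log(4T(T+1)/\delta)$. With probability at least $1-\delta$, after every round $T$ all balances satisfy $|b(a)|\le B_T$.*

*Proof.* Let $\xi$ be exponential with mean one. Given the past, the increment of the current balance has the law of $2\xi-1$ if that balance is nonpositive, and of $\xi/2-1$ otherwise. Direct calculation gives

$$\mathbb Ee^{(2\xi-1)/4}<2,\qquad\mathbb Ee^{(\xi/2-1)/4}=\tfrac87e^{-1/4}<1,\qquad\mathbb Ee^{-(2\xi-1)/4}=\tfrac23e^{1/4}<1.$$

Fix a round $k$ and let $a$ be its profile. For $j\ge k$, let $W_j$ be the change in $b(a)$ from the start of round $k$ to the end of round $j$. Consider two stopped processes.

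- Stop at the first $j\ge k$ after which $b(a)\le0$. Then $e^{W_j/4}$ is a supermartingale for $j\ge k$, with mean at most $2$. By the maximal inequality, $W$ exceeds $B_k$ with probability at most $2e^{-B_k/4}$.
- If $b(a)\le0$ at the start of round $k$, stop when $b(a)$ first becomes positive. Then $e^{-W_j/4}$ is a supermartingale with mean at most $1$. So $W$ falls below $1-B_k$ with probability at most $2e^{-B_k/4}$.

These probabilities sum over $k$ to at most $\delta$. Suppose none of the events occurs, and consider a balance $b(a)$ after round $T$.

If $b(a)>0$, let $k$ be the last visit to $a$ that began with a nonpositive balance. The first process gives $b(a)\le W_T\le B_k\le B_T$.

If $b(a)<-1$, the last visit began with a nonpositive balance, since increments are at least $-1$. Let $k$ begin the final uninterrupted run of such visits to $a$. The balance before round $k$ was at least $-1$. The second process gives $b(a)\ge-1+W_T\ge-B_T$. $\square$

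**Proof of Theorem 3.3.** Let $\theta$ be the simulated time at the end of round $T$. Grouping rounds by profile gives $2N\theta=T+\sum_ab(a)$. For every $x\in X_i$, it also gives

$$\sum_{k=1}^T\langle x-x_i^k,u_i^k\rangle=2N\int_0^\theta\langle x-x_i^t,u_i^t\rangle\,dt-\sum_ab(a)\,\langle x-a_i,u_i(a_{-i})\rangle.$$

On the event of Lemma A.1, the left side is at most $2NR(\theta)+PB_T$, and $\theta\le T+PB_T$. The second bound of Theorem 3.1 holds at all times, so it applies at the random time $\theta$. Use both results with $\delta/2$, and note that $d\le P$. $\square$

## B Nonsmooth Optimization: Proof of Corollary 3.4

Write $|\cdot|$ for the Euclidean norm, and subtract a constant so that $f(0)=0$. The function $F(x)=\max\{f(x),3|x|-4\}$ is convex and 3-Lipschitz, and it equals $f$ on the unit ball. Consider its compact set of affine minorants

$$Z=\{(g,c):|g|\le3,\ c\ge-4,\ \langle g,x\rangle+c\le F(x)\text{ for all }x\in\mathbb R^n\}.$$

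Every tangent to $F$ belongs to $Z$, because $F(p)-\langle g,p\rangle\ge-4$ whenever $|g|\le3$. Every point $(g,-4)$ with $|g|\le3$ also belongs to $Z$.

A best response in $Z$ to a vector $(v,h)$ needs at most one first-order query. If $h>0$, take a tangent to $F$ at $v/h$. If $h\le0$, take $(3v/|v|,-4)$, with first component zero when $v=0$.

Let one player choose $x\in X$ and pay $(\langle g,x\rangle+c)/10$ to an opponent who chooses $(g,c)\in Z$. This zero-sum game meets our normalization. At any profile whose first component is $\bar x$, the duality gap is at least $(f(\bar x)-\min_Xf)/10$.

It remains to initialize. The convex set $Z$ contains the points $(g,-4)$ above and a point $(g_0,0)$ with $|g_0|\le1$. It therefore contains the unit ball about $(0,-3)$, and its diameter is at most $10$. Both players' norms thus lie between $2r|\cdot|$ and $10|\cdot|$. Drawing the initial vectors from Euclidean balls of radius $1/10$ gives $\log M=O(n\log(2/r))$ in Remark 4.3.

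By Theorem 3.1 and (1), the expected error at time $T\ge2$ is $O(n\log(nT/r)/T)$. The expected number of rings is $2T$, which proves the claim. $\square$

## C Lower Bounds: Proof of Proposition 3.5

**Part 1.** The column player pays the row player according to

$$A=\begin{pmatrix}4&-2\\-2&1\end{pmatrix}.$$

In the unique equilibrium, both play $(1/3,2/3)$. As in Lazarsfeld et al. (2025), OFP starts from zero cumulative payoffs and an arbitrary mixed profile. We take $x_1^0=x_2^0=(5/6,1/6)$.

Let $z_i^t$ be the cumulative payoff of player $i$'s first action before round $t$. That of its second action is $-z_i^t/2$. OFP therefore selects action 1 when $2z_i^t-z_i^{t-1}$ is positive, and action 2 when it is negative. Playing $(j,k)$ adds $(A_{1k},-A_{j1})$ to $z$. The trajectory is:

| $t$ | $z^t$ | $2z^t-z^{t-1}$ | Actions | Payment |
|---|---|---|---|---|
| 1 | $(3,-3)$ | $(6,-6)$ | $(1,2)$ | $-2$ |
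| 2 | $(1,-7)$ | $(-1,-11)$ | $(2,2)$ | $1$ |
| 3 | $(-1,-5)$ | $(-3,-3)$ | $(2,2)$ | $1$ |
| 4 | $(-3,-3)$ | $(-5,-1)$ | $(2,2)$ | $1$ |
| 5 | $(-5,-1)$ | $(-7,1)$ | $(2,1)$ | $-2$ |
| 6 | $(-1,1)$ | $(3,3)$ | $(1,1)$ | $4$ |
| 7 | $(3,-3)$ | $(7,-7)$ | $(1,2)$ | $-2$ |

Round 7 has the same cumulative payoffs and actions as round 1. Play thus has period six, with no ties. The column player pays $3$ per period. Since $z_2^t$ is bounded, either fixed column would have cost $O(1)$ in total. Its regret is $T/2+O(1)$.

**Part 2.** In Matching Pennies, $X_i=\{0,1\}$ and $U=\mathbf 1\{x_1=x_2\}$. So $u_1=2x_2-1$ and $u_2=1-2x_1$. With $Y_i(t)=\int_0^tu_i^q\,dq$,

$$R(t)\ge\mathrm{Reg}_1(t)+\mathrm{Reg}_2(t)=\tfrac12\big(|Y_1(t)|+|Y_2(t)|\big).\tag{6}$$

During an interval of length $\ell$ with no rings, each $Y_i$ changes by $\pm\ell$. Hence $R\ge\ell/2$ at one of its endpoints.

The gaps between rings are independent exponentials of rate $2$. The $k$th gap exceeds $\frac12\log k$ with probability $1/k$, so by Borel–Cantelli this happens infinitely often. The $k$th ring occurs at time $(1+o(1))k/2$ almost surely. The claim follows.

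**Part 3.** With a fair coin, $m=w_1-y_1$ is a martingale. Since $|u_1|=1$, its predictable quadratic variation is $\frac12\mathbb E[\sigma^2]\,t=4t$. Its largest squared jump on $[0,T]$ has expectation $O(\log^2T)=o(T)$.

Under these two conditions, the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) says that $(m^{qT}/(2\sqrt T))_{0\le q\le1}$ converges in law to standard Brownian motion. So, with probability bounded away from zero, $m^t>2\sqrt T$ throughout $[T/2,T]$.

On this event there are two cases. If $w_1^t\le0$ at some time in the interval, then $|Y_1(t)|\ge2\sqrt T-1$. Otherwise Player 1 keeps one action throughout, and $Y_2$ changes by $T/2$ in absolute value. In either case, (6) gives $\max_{t\le T}R(t)\ge\sqrt T/2$ for large $T$. $\square$
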